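# Minimax Rates for Nonparametric Cluster Analysis of Longitudinal Data with Random Intercepts and Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the estimation of subject-level mean curves when $n$ subjects, each with a random intercept and a fixed number of outcomes, fall into at most $G$ latent groups of arbitrary sizes. The curves have $r$ bounded derivatives, each outcome is observed at order $T$ random times with $T$ large, and normalized linear combinations of a subject's errors have bounded $q$th moments, $q\ge2$. For fixed $G\ge2$ and a small fixed separation between the centered curves, the minimax mean squared error has order $(nT)^{-2r/(2r+1)}+n^{-1}+T^{-q/2}$. For $q=2$ this is $n^{-1}+T^{-1}$, in place of the bound $T^{-2r/(2r+1)}$ of Lv et al. (2020). We also determine the rate for growing $G$ and shrinking separation, provided that the separation exceeds a multiple of $T^{-r/(2r+1)}$ or $n/\log T$ exceeds an explicit power of $T$. Without separation, we determine the rate for the centered curves for all $2\le G\le n$ when $q=2$, and up to a power of $\log G$ when $q>2$.

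*Key words and phrases:* Heavy tails, latent groups, minimax rate, multiple outcomes, random effects.

## 1. Introduction

In many longitudinal studies, the subjects follow a small number of common trajectories. A subject's curve can then be estimated from the data of similar subjects. The gain is limited because the groups must themselves be learned, from measurements that are serially dependent and shifted by random effects.

Lv et al. (2020) treat this problem for multiple outcomes by fusing spline coefficients with a concave penalty. They assume two moments, groups of comparable sizes, and a minimum distance between the group curves. Their Theorem 1 states that
$$\|\hat{\mathbf f}-\mathbf f\|_N^2=O_p\big(k^{-2r}+\lambda_1^2k^{2d}/n_0^2+k/n_0\big),\tag{1.1}$$
where $k$ is the number of knots, $n_0$ is the smallest number of measurements on a subject, and $\lambda_1$ and $d$ specify a roughness penalty. The bound is at best $n_0^{-2r/(2r+1)}$, the rate for smoothing each subject alone. Liu et al. (2021) state the same subject-level rate under fourth moments and mixing. Faster rates are available once all subjects are classified correctly, as in Vogt and Linton (2017), who use mixing and higher moments. Dzemski and Okui (2021) show that scalar group means can be estimated at the pooled rate despite some misclassification. For a single group, Cai and Yuan (2011) obtain the minimax rate.

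A second line of work concerns heavy-tailed mixtures of vectors. For $G$ equally weighted components with bounded covariance, accurate clustering requires, and is possible at, a separation of order $\sqrt G$ (Diakonikolas et al. (2022, 2023)). Higher moments reduce this requirement (Hopkins and Li (2018)). Jana, Fan and Kulkarni (2024) obtain nearly optimal mislabeling rates for general tails, with bounded dimension and boundedly many groups of similar sizes. These results all involve a lower bound on the group proportions.

Our goal is to find the smallest attainable order of the error in (1.1) under moment conditions, with no mixing condition and no restriction on group sizes. We construct new estimators and prove lower bounds that hold for all estimators. Theorem 1 expresses the rate as the sum of three terms: the error with known groups, the cost of misclassification, and the cost of small groups that hide among clusters formed by the noise. Theorem 2 removes the separation condition for the centered curves. Neither result relies on exact recovery of the groups, and each states where its two bounds match.

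Section 2 describes the model, and Section 3 constructs the estimators. Section 4 gives the rates, and Section 5 concludes. All proofs are in the Supplementary Material at the end of the paper.

## 2. Model Framework

### 2.1. The model with multiple outcomes

We use the model of Lv et al. (2020),
$$y_{ijm}=f_{im}(x_{ijm})+b_i+\varepsilon_{ijm},\qquad i\le n,\quad m\le M,\quad j\le n_{im},\tag{2.1}$$
with $x_{ijm}\in[0,1]$. The vectors $y_i,x_i,\varepsilon_i$ collect the entries of subject $i$, and $f_i=(f_{i1},\dots,f_{iM})$. Subjects with the same $f_i$ form a group $\mathcal G_g$, of size $n_g$. With $N=\sum_{i,m}n_{im}$, the loss is
$$\|\hat{\mathbf f}-\mathbf f\|_N^2=N^{-1}\sum_{i,j,m}\{\hat f_{im}(x_{ijm})-f_{im}(x_{ijm})\}^2 .$$

For $M$-tuples of functions, let $\langle f,w\rangle=M^{-1}\sum_m\int_0^1f_mw_m$, with norm $\|\cdot\|$. Euclidean norms are written $|\cdot|$. Let $\mathbf 1$ be the tuple identically equal to one. We call the centered curve $h_i=f_i-\langle f_i,\mathbf 1\rangle\mathbf 1$ the *shape* of subject $i$. It is the part of $f_i$ that is not confounded with $b_i$.

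### 2.2. Spline approximation

Fix an integer $r\ge1$ and $L>0$. Let $\mathcal F$ consist of the tuples whose components have derivatives of orders $0,\dots,r-1$ bounded by $L$, the last being $L$-Lipschitz.

Throughout, $k$ is a power of two. Let $\mathcal S_k$ be the space of tuples that are polynomials of degree less than $r$ on each of $k$ equal intervals, and let $\Pi_k$ be the orthogonal projection onto it. These spaces are nested, have dimension $Mrk$, and contain $\mathbf 1$. By Taylor's theorem,
$$\inf_{w\in\mathcal S_k}\|f-w\|_\infty\le Lk^{-r},\qquad f\in\mathcal F.\tag{2.2}$$

## 3. Methodology

Write $u=G/n$ and $\delta_*=T^{-r/(2r+1)}$. The quantities $T,a_1,a_2,q,v$, and $C_2$ are specified in Section 4.

### 3.1. Subject-wise fits and greedy grouping

Let $K$ be the largest power of two not exceeding $\sqrt T$. Let $\Omega_i$ be the event that
$$\frac{a_1}2\int w_m^2\le\frac1{n_{im}}\sum_jw_m(x_{ijm})^2\le2a_2\int w_m^2\quad\text{for all }w\in\mathcal S_K\text{ and }m\le M.$$
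On $\Omega_i$, let $X_i$ be the shape of the least squares fit to $y_i$ from $\mathcal S_K$. Otherwise let $X_i=0$.

We group points by a version of the covering rule of Charikar et al. (2001).

**Algorithm 1** Greedy grouping of points $W_i$ at radius $\rho$

*Step 1.* (Center) In round $t$, choose a remaining point $z_t$ for which the set $B_t$ of remaining points within $2\rho$ of it is largest.

*Step 2.* (Cell) Remove all remaining points within $6\rho$ of $z_t$. They form the $t$th cell.

*Step 3.* (Stopping) Repeat until no point remains.

### 3.2. Pilot estimators

Given $\rho$, take the smallest $k$ with $Lk^{-r}\le\rho$, and put $p=Mrk$ and $W_i=\Pi_kX_i$. Independent fair coins split the subjects into halves $\mathcal A$ and $\mathcal B$. We describe the estimates for $i\in\mathcal B$, and exchange the halves to obtain the others.

**P1.** Estimate $h_i$ by $W_i$.

**P2.** Run Algorithm 1 on $\mathcal A$ and keep the first $G$ centers. Estimate $h_i$ by the center nearest to $W_i$, or by zero if $\mathcal A$ is empty.

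**P3.** Let $\nu=\lceil pv/\rho^2\rceil$. The candidate set $\mathcal C$ consists of zero and the averages of $W_j$ over all $\nu$-element subsets of $\mathcal A$. For a list $\mathbf z\in\mathcal C^G$, put $d_i(\mathbf z)=\min_g\|W_i-z_g\|^2$. Let $\hat{\mathbf z}$ minimize
$$\Psi(\mathbf z)=\max_{\mathbf z'\in\mathcal C^G}\#\{i\in\mathcal B:d_i(\mathbf z)>d_i(\mathbf z')+9\rho^2\}.$$
Estimate $h_i$ by the element of $\hat{\mathbf z}$ nearest to $W_i$.

Subset averages as candidate centers go back to Inaba, Katoh and Imai (1994). For selection by pairwise comparisons, see Devroye and Lugosi (2001).

The pilot $\hat h_i^\rho$ is given by P3 if $\rho<C_2\delta_*$. Otherwise it is given by whichever of P1 and P2 has the smaller bound in Lemma 2.

### 3.3. Estimation with separated groups

Suppose that the shapes of different groups are at least $\Delta$ apart. Compute the pilots with $\rho=\Delta/360$, and apply Algorithm 1 to them at radius $\Delta/15$. In each cell, fit one element of $\mathcal F$ to the pooled observations by least squares. This fit is $\hat f_i$ for every subject in the cell.

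### 3.4. Estimation without separation

If $G^{2/q}/T>\delta_*^2$, use $\hat h_i=\Pi_kX_i$ with $k$ of order $T^{1/(2r+1)}$. Otherwise we distinguish two cases.

For $q>2$, we use the method of Lepskii (1990). Put
$$\rho_0^2=v+G^{2/q}/T+(u\log G/T)^{2r/(2r+1)},\qquad\rho_j=2^j\rho_0 .$$
Stop at the first $\rho_j\ge L$, and define the pilot there to be zero. Let $\hat h_i=\hat h_i^{\rho_j}$ for the smallest $j$ such that $\|\hat h_i^{\rho_j}-\hat h_i^{\rho_l}\|\le48\rho_l$ for all $l\ge j$.

For $q=2$, we use a spectral projection, as in Vempala and Wang (2004), after screening out rough fits. Let $k_1$ and $k_2$ be the largest powers of two not exceeding $1\vee(uT)^{1/(2r+1)}$ and $(T/k_1)^{1/(2r)}$, respectively. Then $k_1\le k_2\le K$. Put
$$Z_i=(\Pi_{k_2}-\Pi_{k_1})X_i,\qquad Q_k=\Pi_{2k}-\Pi_k,\qquad t_0^2=2Mrk_2v.$$
Let $I_i$ indicate that $i\in\mathcal A$ and that $\|Q_kX_i\|\le Lk^{-r}+t_0$ for all $k_1\le k<k_2$. Let $\hat\Pi$ project onto the $G$ leading eigenvectors of $\sum_iI_iZ_i\otimes Z_i$, or onto its range if its rank is smaller. For $i\in\mathcal B$, set $\hat h_i=\Pi_{k_1}X_i+\hat\Pi Z_i$.

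In every case, we finally truncate $\hat h_i$ pointwise to $[-2L,2L]$.

## 4. Asymptotic Properties

We use the following conditions.

A1. The $f_i$ belong to $\mathcal F$ and take at most $G$ distinct values, where $2\le G\le n$.

A2. $T\le n_{im}\le\kappa T$. The design points are independent, with a common density between $a_1>0$ and $a_2$.

A3. The triples $(x_i,\varepsilon_i,b_i)$ are independent. Each $b_i$ is independent of $(x_i,\varepsilon_i)$, with mean zero and variance at most $\sigma_b^2$.

A4. For some $q\ge2$, $E(\varepsilon_i\mid x_i)=0$ and $E(|a^{\top}\varepsilon_i|^q\mid x_i)\le\sigma^q|a|^q$ for all vectors $a$.

A5. $\|h_i-h_j\|\ge\Delta$ whenever $f_i\ne f_j$.

The laws may differ between subjects. For $q=2$, A4 only bounds the eigenvalues of the error covariance, and it takes the place of the eigenvalue condition of Lv et al. (2020). Unlike them, we require the $n_{im}$ to be comparable, but we allow any group sizes and dependence between outcomes.

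Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on the fixed positive numbers $M,r,L,\kappa,a_1,a_2,\sigma_b,\sigma,q$. We assume throughout that $T$ exceeds a constant $T_0$. The minimax risks are
$$R(\Delta)=\inf_{\hat{\mathbf f}}\sup_{\text{A1–A5}}E\|\hat{\mathbf f}-\mathbf f\|_N^2,\qquad R^{\rm sh}=\inf_{\hat{\mathbf h}}\sup_{\text{A1–A4}}E\|\hat{\mathbf h}-\mathbf h\|_N^2 .$$
For $\delta>0$, define
$$\pi_\delta=(T\delta^2)^{-q/2},\qquad D_\delta=\delta^{-q/(2r)},\qquad\Lambda_\delta=nT\delta^{2+1/r},$$
$$\ell_\delta=\log(e+D_\delta/G),\qquad\omega_\delta=\frac{\ell_\delta}{\log\{e+\ell_\delta/(n\pi_\delta)\}}.$$
Finally, the rate with known groups is
$$R^{\rm or}=\Big(\frac G{nT}\Big)^{2r/(2r+1)}+\frac Gn .$$

We begin with the subject-wise fits and the pilots.

**Lemma 1.** *Under* A1–A4*, $P(\Omega_i^c)\lesssim T^{-q/2}$. The errors $\xi_i=X_i-h_i$ are independent of each other and of $(b_1,\dots,b_n)$. For $v=C/T$, with $C$ a suitable constant,*
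$$E\|\Pi\xi_i\|^q\le(pv)^{q/2}$$
*for every fixed orthogonal projection $\Pi$ of finite rank $p$.*

**Lemma 2.** *Assume* A1–A4*. There is a constant $C_2\ge1$ such that, for $\sqrt v\le\rho\le L+1$, the proportion $\eta(\rho)=n^{-1}\sum_iP(\|\hat h_i^\rho-h_i\|>24\rho)$ satisfies*
$$\eta(\rho)\lesssim\begin{cases}D_\rho\pi_\rho&\text{for P1},\\ G\pi_\rho+u(1+\omega_\rho)&\text{for P2, if }\rho\ge C_2\delta_*,\\ G\pi_\rho+G\Lambda_\rho^{-1}\log(e+\Lambda_\rho)&\text{for P3, if }\rho<C_2\delta_*.\end{cases}$$

The next lemma shows that inaccurate pilots cost no more than their proportion, although the cells depend on the errors.

**Lemma 3.** *Under* A1–A5*, the estimator of Section* 3.3 *satisfies*
$$E\|\hat{\mathbf f}-\mathbf f\|_N^2\lesssim R^{\rm or}+T^{-q/2}+\eta(\Delta/360).$$

**Theorem 1.** *There are positive constants $c_0,C_0,\delta_0$ such that the following holds under* A1–A5 *whenever $0<\Delta\le\delta_0$ and $G\le\exp(c_0\Delta^{-1/r})$.*

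(i) *If $\Delta\ge C_0\delta_*$, then*
$$R(\Delta)\asymp R^{\rm or}+\frac{G\wedge\Delta^{-q/(2r)}}{(T\Delta^2)^{q/2}}+\frac Gn\,\omega_\Delta .$$

(ii) *If $\Delta<C_0\delta_*$, then*
$$R^{\rm or}+(1\wedge G\pi_\Delta)\lesssim R(\Delta)\lesssim R^{\rm or}+\Big[1\wedge\Big\{G\pi_\Delta+\frac{G\log(e+\Lambda_\Delta)}{\Lambda_\Delta}\Big\}\Big].$$
*The two sides have the same order if $n\ge T^\gamma\log T$, where $\gamma=\max\{1/(2r),\,q/(4r+2)\}$.*

*The estimator of Section* 3.3 *attains the upper bounds.*

**Remark 1.** The restriction on $G$ ensures that $G$ separated shapes exist, and it is used only in the lower bound. For $q=2$ and $n\ge T^{1/(2r)}\log T$, the theorem gives the exact order for every admissible pair $(G,\Delta)$. This includes separations far below $\delta_*$, the accuracy of a single subject's fit.

**Remark 2.** The last term in (i) can dominate. If $q=G=2$, $n\asymp T\Delta^2$, and $\Delta\to0$ with $\Delta\ge C_0\delta_*$, then
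$$R(\Delta)\asymp\frac{\log(1/\Delta)}{n\log\log(1/\Delta)},$$
whereas the other terms have order $1/n$. The extra factor is the size of the largest cluster that the noise can form by chance.

**Corollary 1.** *Fix $\Delta$ and $G$ as in Theorem* 1*. Under* A1–A5*, for large $T$ and with constants depending also on $\Delta$,*
$$R(\Delta)\asymp N^{-2r/(2r+1)}+n^{-1}+T^{-q/2}.$$
*For $q=2$, $R(\Delta)\asymp n^{-1}+T^{-1}$. The rate is attained with pilot* P1*, which does not use $G$.*

**Remark 3.** Since $n_0\asymp T$, this rate is of smaller order than (1.1) whenever $n\gg T^{2r/(2r+1)}$. The term $1/n$ comes from the random intercepts. It is absent from (1.1), but no estimator avoids it uniformly.

The separation must also concern shapes. Suppose that each $f_i$ is $0$ or $\beta\mathbf 1$ according to a fair coin, and that $b_i$ is normal. Even exact knowledge of $f_i+b_i\mathbf 1$ then leaves a Bayes risk bounded away from zero. The distance condition of Lv et al. (2020) permits this example, which therefore has to be excluded from (1.1).

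The shapes themselves can be estimated without A5.

**Theorem 2.** *Assume* A1–A4*, and put*
$$\psi=\min\Big\{\frac{G^{2/q}}T,\delta_*^2\Big\}+\Big(\frac Gn\Big)^{\tau}\delta_*^2,\qquad\tau=\min\Big\{\frac{2r}{2r+1},\,1-\frac{4r}{q(2r+1)}\Big\}.$$
*If $q=2$, then $R^{\rm sh}\asymp\psi$. If $q>2$, then*
$$\psi\lesssim R^{\rm sh}\lesssim\psi+\Big(\frac{G\log G}{nT}\Big)^{2r/(2r+1)}.$$
*The estimators of Section* 3.4 *attain the upper bounds.*

**Remark 4.** For $q=2$, the rate is
$$T^{-1}\min\big\{T^{1/(2r+1)},\ G+(GT/n)^{1/(2r+1)}\big\}.$$
Grouping then improves on separate smoothing exactly when $G=o(n)$ and $G=o(T^{1/(2r+1)})$. For $q>2$, the bounds match if $G$ is bounded, or if $q<4r$ and $n/G\ge(\log G)^{2rq/(4r-q)}$. The exponent $\tau$ reaches its known-group value $2r/(2r+1)$ precisely when $q\ge4r$.

## 5. Conclusion

Under A1–A5 with fixed $G$ and $\Delta$, we have found the minimax order of the error in (1.1). Theorems 1 and 2 extend this to many groups and to weak or absent separation. Two gaps remain: case (ii) of Theorem 1 for small $n$, and the factor involving $\log G$ in Theorem 2.

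The lower bounds use serially dependent errors whose laws differ between groups, so narrower error classes may admit faster rates. The estimators use the constants of the model class, and P3 is an exhaustive search. We do not claim that the fusion estimator attains these rates.

## Supplementary Material

We use two elementary facts. First, with $\bar q=q(2r+1)/(2r)>2$,
$$D_\delta\pi_\delta=(\delta_*/\delta)^{\bar q},\qquad\omega_\delta\le1+\log_+(D_\delta\pi_\delta/u).\tag{S.1}$$
Indeed, for $x=D_\delta\pi_\delta/u$ we have $\ell_\delta\le\log\{e+D_\delta/(Gx)\}+\log_+x$, and $D_\delta/(Gx)=1/(n\pi_\delta)$.

Second, suppose that subjects are retained independently, each with probability at least $1/4$, and that $n_g'$ members of group $g$ are retained. Chernoff's bound gives $P(n_g'<n_g/8)\le e^{-n_g/32}$. Hence
$$E\sum_g(n_g-8n_g')_+\le32G.\tag{S.2}$$

### S1. Proof of Lemma 1

On each of the $K$ intervals, take an orthonormal basis of the polynomials of degree less than $r$. Its elements are bounded by $C\sqrt K$, and its population Gram matrix has eigenvalues in $[a_1,a_2]$. Each entry of the empirical Gram matrix averages at least $T$ independent variables, whose absolute values and variances are at most $CK$. Bernstein's inequality gives $P(\Omega_i^c)\lesssim Ke^{-cT/K}\lesssim T^{-q/2}$.

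On $\Omega_i$, the least squares map $\mathcal L_i$ from data vectors to $\mathcal S_K$ has operator norm $\lesssim T^{-1/2}$ and reproduces $\mathcal S_K$. Thus centering removes $b_i\mathbf 1$ exactly, and $X_i$ is a function of $(x_i,\varepsilon_i)$.

By (2.2), $\|\mathcal L_if_i-f_i\|\lesssim K^{-r}\lesssim T^{-1/2}$ on $\Omega_i$. For a unit $w$, we have $\langle\mathcal L_i\varepsilon_i,w\rangle=a^{\top}\varepsilon_i$, where $a$ depends only on the design and $|a|\lesssim T^{-1/2}$. Centering is an orthogonal projection, and $\|\xi_i\|\le L$ off $\Omega_i$. Therefore A4 yields $E|\langle\xi_i,w\rangle|^q\le v^{q/2}$. Minkowski's inequality in $L_{q/2}$ extends this to rank $p$. ∎

### S2. Proof of Lemma 2

We first describe Algorithm 1 deterministically. Suppose that each point $W_i$ has a target $\theta_i$, which is constant on each of at most $G$ groups. Call a point *good* if $\|W_i-\theta_i\|\le\rho$, and *bad* otherwise. Call it *remote* if it is more than $3\rho$ from every target.

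A round is *spurious* if its center is remote. In that case $B_t$ contains only bad points. We label every other round, and its cell, by a group whose target is within $3\rho$ of the center.

**Lemma S1.** (a) *No label is used twice.*

(b) *The number of good points left after $G$ rounds is at most $F$, the sum of $|B_t|$ over the spurious rounds $t\le G$.*

(c) *If the targets of different groups are more than $14\rho$ apart, then the number of points not in a cell labeled by their own group is at most twice the number of bad points.*

*Proof.* A labeled round removes every point within $3\rho$ of that group's target. This proves (a), and shows that no good point of the group survives the round.

If points remain after $G$ rounds, the number of groups with surviving good points is thus at most the number of spurious rounds so far. Good points of one group are within $2\rho$ of each other. So each such group has at most $|B_t|$ survivors for every $t\le G$, which proves (b).

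For (c), the target of a good point is within $7\rho$ of the center of its cell. The good points of a cell therefore belong to one group, which is the label if there is one. A spurious cell contains at most $|B_t|$ good points, and the sets $B_t$ of spurious rounds are disjoint sets of bad points. ∎

Now let $\theta_i=\Pi_kh_i$. Since $\|\theta_i-h_i\|\le\rho$, it suffices to estimate $\theta_i$ within $23\rho$. In this proof, put $\pi=(v/\rho^2)^{q/2}$ and $D=p^{q/2}$, and define $\ell$ and $\omega$ from them. These four quantities have the same orders as $\pi_\rho,D_\rho,\ell_\rho,\omega_\rho$. By Lemma 1, for unit $w$,
$$P(\langle\xi_i,w\rangle>\rho)\le\pi,\qquad P(W_i\text{ is bad})\le D\pi.\tag{S.3}$$
This proves the bound for P1. Choose $C_2$ so that $D\pi\le1/2$ when $\rho\ge C_2\delta_*$.

Given $z^*\in\mathcal S_k$ with $\|z^*-\theta_i\|\le a\rho$, say that $z\in\mathcal S_k$ *misleads* $i$ if $\langle\xi_i,z-z^*\rangle>\rho\|z-z^*\|$. If it does not, then with $t=\|z-z^*\|$,
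$$\|W_i-z\|^2-\|W_i-z^*\|^2\ge t^2-2(a+1)\rho t.\tag{S.4}$$
If $z$ and $z^*$ are determined by half $\mathcal A$ and $i\in\mathcal B$, then $z$ misleads $i$ with conditional probability at most $\pi$.

*Pilot P2.* Suppose that a group has a retained center $z^*$ within $7\rho$ of its target. By (S.4), a member in $\mathcal B$ is estimated within $23\rho$ unless some center misleads it. This has probability at most $G\pi$.

In every other group, all good points in $\mathcal A$ survive $G$ rounds. By Lemma S1(b) and (S.2), the expected total size of these groups is at most $8EF+32G$.

To bound $EF$, let $Y_j$ count the $i\ne j$ with $\|W_i-W_j\|\le2\rho$. If $W_j$ is remote, each such $i$ has $\langle\xi_i,w\rangle>\rho$, where $w$ is the unit vector from $\theta_i$ toward $W_j$. So, with $\lambda=n\pi$, we have $P(Y_j\ge t\mid W_j)\le\lambda^t/t!$ for remote $W_j$. For an integer $y\ge2\lambda$,
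$$F\le G(1+y)+\sum_j1\{W_j\text{ remote}\}(Y_j-y)_+,$$
and therefore
$$EF\le G(1+y)+D\lambda\,(e\lambda/y)^y.$$
Take $y=\lceil C(\lambda+\omega)\rceil$. For large $C$ we have $y/(e\lambda)\ge(e+\ell/\lambda)^{1/2}$, because $1+x/\log(e+x)\gtrsim\sqrt{e+x}$. Hence $(e\lambda/y)^y\le e^{-\ell}\le G/D$. It follows that $EF\lesssim G(1+\lambda+\omega)$, as required.

*Pilot P3.* Here $\nu\asymp n/\Lambda_\rho$. The bound is trivial if $\nu>n$, so assume $\nu\le n$.

An average of $\nu$ points from one group has mean squared error at most $v+pv/\nu\le2\rho^2$. It is therefore within $2\rho$ of the target with probability at least $1/2$. Call group $g$ *represented* if some candidate $z_g^*$ is this close to its target. Let $n_g^{\mathcal A}$ be its number of members in $\mathcal A$. Using disjoint subsets, it is unrepresented with probability at most
$$E2^{-\lfloor n_g^{\mathcal A}/\nu\rfloor}\le2e^{-n_g/(4\nu)}.$$
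The total size $U$ of the unrepresented groups thus has $EU\lesssim G\nu$.

Let $V_z$ count the subjects of represented groups in $\mathcal B$ that are misled by $z$, relative to their own $z_g^*$. Put $V=G\max_{z\in\mathcal C}V_z$. Conditionally on half $\mathcal A$, $Ee^{V_z}\le\exp\{(e-1)n\pi\}$. Since $|\mathcal C|\le1+\binom n\nu$,
$$EV\lesssim G\{n\pi+\nu\log(en/\nu)\}.$$

Let $\mathbf z^*$ be a list containing all the $z_g^*$. With $a=2$, the right side of (S.4) is at least $-9\rho^2$. Every list misleads at most $V$ subjects, so $\Psi(\hat{\mathbf z})\le\Psi(\mathbf z^*)\le U+V$.

Consequently, all but $2(U+V)$ subjects in $\mathcal B$ belong to a represented group $g$, are not misled by $\hat{\mathbf z}$, and satisfy $d_i(\hat{\mathbf z})\le\|W_i-z_g^*\|^2+9\rho^2$. For them, (S.4) gives $t^2-6\rho t\le9\rho^2$ at the chosen center. Hence $t<8\rho$, and $\theta_i$ is estimated within $10\rho$. ∎

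### S3. Proof of Lemma 3

Apply Lemma S1(c) to the pilots, with targets $h_i$ and radius $\Delta/15=24\rho$. Let $\mathcal E$ be the set of subjects not in a cell labeled by their own group. Then $E|\mathcal E|\le2n\eta(\Delta/360)$, and $\mathcal E$ is independent of the $b_i$.

For a set $\mathcal I$ of subjects, let $[\cdot,\cdot]_{\mathcal I}$ and $|\cdot|_{\mathcal I}$ be the Euclidean inner product and norm over their observations. Let $H_l$ be the corresponding projection onto $\mathcal S_l$. For $w\in2\mathcal F$, expand $w=H_kw+\sum_l(H_{2l}-H_l)w$ over $l=k,2k,4k,\dots$. By (2.2), for every vector $a$,
$$|[a,w]_{\mathcal I}|\le|H_ka|_{\mathcal I}|w|_{\mathcal I}+C(T|\mathcal I|)^{1/2}\sum_{l=k,2k,\dots}l^{-r}|H_{2l}a|_{\mathcal I}.\tag{S.5}$$

First take $\mathcal I=\{i\}$ and $k=1$. By A4, $|H_l\varepsilon_i|$ has $L_q$ norm at most $\sigma\sqrt{Mrl}$. Hence
$$\Gamma_i=T^{-1}\sup_{w\in2\mathcal F}|[\varepsilon_i,w]_{\{i\}}|\quad\text{satisfies}\quad E\Gamma_i^q\lesssim T^{-q/2}.\tag{S.6}$$

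Next take $\mathcal I=\mathcal G_g$, and let $\tilde\varepsilon$ have entries $b_i+\varepsilon_{ijm}$. We claim that
$$E|H_l\tilde\varepsilon|_{\mathcal G_g}^2\lesssim l+T.\tag{S.7}$$
The errors $\varepsilon$ contribute at most $\sigma^2Mrl$. For the intercepts, consider the block $H$ of $H_l$ belonging to one outcome, with $N'$ design points. Its entries sum to $N'$, and its trace is between $1$ and $rl$. By exchangeability of the design points, each off-diagonal entry has mean at most $1/N'$. The intercepts therefore contribute at most $\sigma_b^2(rl+\sum_in_{im}^2/N')\le\sigma_b^2(rl+\kappa T)$ per outcome. This proves (S.7).

Let $\hat{\mathcal G}_g$ be a cell labeled $g$. Let $f$ be the curve of that group, and let $w$ be the fit in the cell minus $f$. Least squares gives $|w|_{\hat{\mathcal G}_g}^2\le2[y-f,w]_{\hat{\mathcal G}_g}$. One subject contributes at most $CT(1+|b_i|+\Gamma_i)$ in absolute value to either side. Thus
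$$|w|_{\mathcal G_g}^2\le2[\tilde\varepsilon,w]_{\mathcal G_g}+CT\sum_{i\in\hat{\mathcal G}_g\triangle\mathcal G_g}(1+|b_i|+\Gamma_i).$$
By (S.5), $2[\tilde\varepsilon,w]_{\mathcal G_g}\le|w|_{\mathcal G_g}^2/2+A_g$, where
$$A_g=2|H_k\tilde\varepsilon|_{\mathcal G_g}^2+C(Tn_g)^{1/2}\sum_{l=k,2k,\dots}l^{-r}|H_{2l}\tilde\varepsilon|_{\mathcal G_g}$$
does not depend on the cells. By (S.7), $EA_g\lesssim k+T+Tn_gk^{-2r}$.

The symmetric differences lie in $\mathcal E$, and each subject belongs to at most two of them. A subject in $\mathcal E$ has total squared error $\lesssim T$. Using $\Gamma_i\le1+\Gamma_i^q$, (S.6), and the independence of $\mathcal E$ and the $b_i$, we obtain
$$N\,E\|\hat{\mathbf f}-\mathbf f\|_N^2\lesssim G(k+T)+nTk^{-2r}+T\,E|\mathcal E|+nT^{1-q/2}.$$
Choose $k\asymp(T/u)^{1/(2r+1)}$ and divide by $N\asymp nT$. ∎

### S4. Lower bounds

Take the design uniform, and put $\beta=\sigma_b\wedge(L/2)$. Fix a nonzero smooth function $\varphi$ supported in $(0,1)$ with $\int\varphi=0$. For $s\in\{-1,1\}^k$, let $\phi_s$ have first component
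$$A\delta\sum_{l=1}^ks_l\,\varphi(2kx-l+1)$$
and all other components zero. The constant $A$ is chosen so that $\|\phi_s\|^2=2\delta^2$.

Take $k\asymp\delta^{-1/r}$, with a constant so small that $\phi_s\in\mathcal F/2$, and that $2k\le K$ whenever $\delta\ge T^{-1/2}$. For $\delta\le\delta_0$ with $\delta_0$ small, $k$ exceeds any required constant. Each $\phi_s$ is centered and supported in $[0,1/2]$. Also $\|\phi_s-\phi_{s'}\|\ge\delta$ when $s$ and $s'$ differ in at least $k/8$ places.

**Lemma S2.** *Under the conditions of Theorem* 1*, $R(\Delta)\gtrsim R^{\rm or}$. For all $2\le G\le n$, $R^{\rm sh}\gtrsim(u/T)^{2r/(2r+1)}$.*

*Proof.* By the Varshamov–Gilbert bound (Tsybakov (2009), Lemma 2.9), for $k\ge8$ there are at least $2^{k/8}$ sign vectors that differ pairwise in at least $k/8$ places. With $\delta=\Delta$ and $c_0$ small, we can therefore give separated curves $\phi_s$ to $G$ known groups of nearly equal sizes. For $R^{\rm sh}$, omit these curves. We perturb the groups in two ways, both of which preserve separation.

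First, add $\pm\beta\sqrt u\,\mathbf 1$ to each group, with independent fair signs, and take $b_i\sim N(0,\sigma_b^2)$ and $\varepsilon_i=0$. Each sign is observed in a normal experiment with squared signal-to-noise ratio $n_g\beta^2u/\sigma_b^2\le2$. The Bayes risk for $\mathbf f$ is thus $\gtrsim u$.

Second, take $b_i=0$ and independent normal errors with a small constant variance. Let $k'\asymp(T/u)^{1/(2r+1)}$. Add to the first component of each group the bumps $\pm ck'^{-r}\varphi(2k'x-k'-l+1)$, $l\le k'$, with independent fair signs. They have disjoint supports in $[1/2,1]$.

The sum of squares of one bump over its group's design points has mean of order one and bounded second moment. By the Paley–Zygmund and Markov inequalities, it lies between two positive constants with probability bounded away from zero. On that event, the normal two-point problem for its sign has Bayes squared error $\gtrsim1$. Summing over the $Gk'$ signs gives a risk $\gtrsim Gk'/N\asymp(u/T)^{2r/(2r+1)}$, for curves and for shapes. ∎

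**Lemma S3.** *Let $T^{-1/2}\le\delta\le\delta_0$ and $2\le G\le n$, and drop the subscript $\delta$. There is a constant $C_1$ such that $R(\delta)\gtrsim\chi$ and $R^{\rm sh}\gtrsim\delta^2\chi$ in each of these cases:*

(a) $\chi=1\wedge\{(G\wedge D)\pi\}$;

(b) $\chi=u\wedge D\pi$, *provided that* $D\pi\le1$;

(c) $\chi=u\omega$, *provided that* $D\pi\le1$ *and* $\omega\ge C_1(1+n\pi)$.

*Proof. Step 1: the noise directions.* We use the random sign embedding of Bennett et al. (1977). Let $S$ be a matrix of independent fair signs, with $\lceil k^{q/2}\rceil$ rows $s_d$ of length $k$. Chevet's inequality (Vershynin (2018), Theorem 8.7.1) states that, for bounded sets $\mathcal U$ and $\mathcal V$,
$$E\sup_{t\in\mathcal U,z\in\mathcal V}z^{\top}St\lesssim\mathrm w(\mathcal U)\,\mathrm{rad}(\mathcal V)+\mathrm w(\mathcal V)\,\mathrm{rad}(\mathcal U),$$
where $\mathrm w$ is the Gaussian width and $\mathrm{rad}$ is the largest Euclidean norm in the set. For the unit balls of $\ell_2$ and $\ell_{q/(q-1)}$, the right side is $\lesssim\sqrt k$. By Markov's and Hoeffding's inequalities, some realization therefore satisfies
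$$\sum_d|s_d^{\top}t|^q\lesssim k^{q/2}|t|^q\ \text{ for all }t,\qquad|s_d^{\top}s_{d'}|\le3k/4\ \text{ for }d\ne d'.$$

Write $\phi_d=\phi_{s_d}$. On $\Omega_i$, each bump covers $\lesssim T/k$ design points. The Cauchy–Schwarz inequality within each bump then gives
$$\sum_d|a^{\top}\phi_d(x_i)|^q\lesssim(T\delta^2)^{q/2}|a|^q.\tag{S.8}$$
Keep $D_0=\lceil k^{q/2}\rceil\wedge\lfloor1/\pi\rfloor$ of these functions, so that $D_0\asymp D\wedge\pi^{-1}$. Put $\pi_0=c\pi$, for a small constant $c\le1/4$.

*Step 2: the prior.* A *base* subject has $f_i=0$, and $b_i=\pm\beta$ with equal probabilities. On $\Omega_i$, its error vector equals each of the $2D_0$ vectors $\pm\phi_d(x_i)$ with probability $2\pi_0$. In all other cases its error is zero. By (S.8), A4 holds. A member of group $d$ has $f_i=\beta\mathbf 1+\phi_d$, $b_i=0$, and $\varepsilon_i=0$.

Put $G'=(G-1)\wedge D_0$, and form $G'$ disjoint blocks of $J=\lfloor D_0/G'\rfloor$ indices. Independently for each block, no index is active with probability $1/2$, and otherwise one uniformly chosen index is active.

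Let $\pi_0\le\alpha\le1/(2G')$. Each subject independently joins the group of each active index with probability $\alpha$, and is otherwise a base subject. Every resulting configuration satisfies A1–A5 with $\Delta=\delta$.

*Step 3: a two-point comparison.* Reveal each subject's design and entire noisy curve, which can only reduce the Bayes risk. Say that a subject *shows* $d$ if this curve is $\beta\mathbf 1+\phi_d$. On $\Omega_i$, a base subject does so with probability $\pi_0$.

Fix $i$ and an index $d$ in some block. Condition on a design in $\Omega_i$ and on the states of the other blocks. Let $\mathbb Q_d$ be the law of the other subjects' data when $d$ is active, and let $\mathbb Q_0$ be their law when its block is inactive.

The event that $i$ shows $d$ as a member of group $d$ induces the measure $\alpha\mathbb Q_d/(2J)$ on these data. The event that $i$ shows $d$ as a base subject induces a measure at least $\pi_0(J\mathbb Q_0+\mathbb Q_d)/(4J)$. Suppose that
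$$\pi_0(J\,d\mathbb Q_0+d\mathbb Q_d)\ge\alpha\,d\mathbb Q_d\quad\text{on an event of }\mathbb Q_d\text{-probability at least }1/4.\tag{S.9}$$
Then the two measures have common mass at least $\alpha/(16J)$.

Under the two explanations, the curves differ by $w=\beta\mathbf 1+\phi_d$ and the shapes by $w=\phi_d$. The two squared errors of any estimate sum to at least $|w(x_i)|^2/2$. In both cases $\|w\|_\infty\lesssim\|w\|$, so $E\{|w(x_i)|^21_{\Omega_i}\}\gtrsim T\|w\|^2$ for large $T$.

The events that $i$ shows $d$ are disjoint in $d$. Summing over the $G'J$ indices and over the subjects gives
$$R(\delta)\gtrsim G'\alpha,\qquad R^{\rm sh}\gtrsim\delta^2G'\alpha .$$

*Step 4: the choice of $\alpha$.* For (a), take $\alpha=\pi_0$, for which (S.9) is immediate.

For (b) and (c), note that $D_0\asymp D$. Let $Y$ be the number of other subjects showing $d$. Its $\mathbb Q_d$-mean is at most $2n\alpha$. Let $\mathcal D$ be the event that $Y<4n\alpha$ and that $\Omega_j$ holds for each of these subjects $j$. Then
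$$\mathbb Q_d(\mathcal D)\ge\tfrac12-n\alpha\max_jP(\Omega_j^c)\ge\tfrac14$$
whenever $n\alpha\lesssim\log T$ and $T$ is large.

A subject not showing $d$ has likelihood ratio at most one. A subject $j$ showing $d$ on $\Omega_j$ has ratio at most $1+2\alpha/\pi_0$. Hence
$$d\mathbb Q_d\le(3\alpha/\pi_0)^Y\,d\mathbb Q_0\quad\text{on }\mathcal D.\tag{S.10}$$

For (b), take $\alpha=\pi_0\vee\{J\pi_0\wedge(4n)^{-1}\}$. If $\alpha>\pi_0$, then $Y=0$ on $\mathcal D$ and $\alpha\le J\pi_0$, so (S.9) holds. Whether $G'=G-1$ or $G'=D_0$, we have $u\wedge D\pi\lesssim G'\alpha\le1/4$.

For (c), take $\alpha=c\omega/(3n)$. Since $\ell\ge\omega\ge C_1(1+n\pi)$, a large $C_1$ ensures that $G'=G-1$, $\log J\ge\ell/2$, and $n\alpha\ge1\vee n\pi_0$. By (S.1), $u\omega\le1$, so $G'\alpha\le1/2$. Also $n\alpha\le\ell\lesssim\log T$. On $\mathcal D$,
$$(Y+1)\log\frac{3\alpha}{\pi_0}\le\frac{5c}3\,\omega\log\Big(e+\frac\ell{n\pi}\Big)=\frac{5c}3\,\ell\le\log J .$$
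Together with (S.10), this gives (S.9). Finally, $G'\alpha\asymp u\omega$. ∎

### S5. Proofs of Theorem 1 and Corollary 1

Put $C_0=360C_2$, take $\delta_0\le1$, and drop the subscript $\Delta$. Note that $T^{-q/2}\le(G\wedge D)\pi$, and that the loss of the estimator is bounded.

*Upper bounds.* If $\Delta/360\ge\sqrt v$, they follow from Lemmas 2 and 3. In (i), we use
$$\min\{D\pi,\ G\pi+u(1+\omega)\}\le(G\wedge D)\pi+u(1+\omega).$$
If $\Delta/360<\sqrt v$, then $\pi\gtrsim1$ and the bounds are trivial.

*Lower bounds.* Lemma S2 gives $R^{\rm or}$. In (i), Lemma S3(a) gives $(G\wedge D)\pi$, and Lemma S3(c) gives $u\omega$ if $\omega\ge C_1(1+n\pi)$. Otherwise $u\omega\lesssim u+G\pi$, while $u\omega\le u+D\pi$ by (S.1). The term $u\omega$ is then dominated by the others.

In (ii), $D\pi\gtrsim1$, so Lemma S3(a) gives $1\wedge G\pi$ when $\Delta\ge T^{-1/2}$. For smaller $\Delta$, use $R(\Delta)\ge R(T^{-1/2})\gtrsim1$.

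*Matching in (ii).* We may assume $T^{-1/2}\le\Delta\le C_0\delta_*$. The product $\Lambda\pi$ is monotone in $\Delta$. At the two endpoints it has orders $nT^{-1/(2r)}$ and $nT^{-q/(4r+2)}$. Thus $n\ge T^\gamma\log T$ implies $\Lambda\gtrsim\pi^{-1}\log T$. Since $\log(e+x)/x$ decreases and $\pi^{-1}\le T^{q/2}$, we get $\log(e+\Lambda)/\Lambda\lesssim\pi$.

For Corollary 1, case (i) applies for large $T$, and $G$, $D$, and $\omega$ are bounded. Pilot P1 has $\eta\lesssim T^{-q/2}$. For $q=2$, use $(nT)^{-2r/(2r+1)}\le(nT)^{-1/2}\le n^{-1}+T^{-1}$. ∎

### S6. Proof of Theorem 2

Let $\delta_1=\delta_*u^{-1/\bar q}$. Then $D_{\delta_1}\pi_{\delta_1}=u$, and
$$u^\tau\delta_*^2=\max\{u\delta_1^2,\ (u/T)^{2r/(2r+1)}\}.$$

*Lower bound.* For $\delta^2=\min\{G^{2/q}/T,\delta_*^2\}$, Lemma S3(a) holds with $\chi=1$. This gives the first term of $\psi$, which is at least $1/T$. Lemma S2 gives $(u/T)^{2r/(2r+1)}$. If $\delta_1\le\delta_0$, Lemma S3(b) gives $u\delta_1^2$. Otherwise $u\delta_1^2=u^{1-2/q}\delta_1^{-1/r}/T\lesssim1/T$.

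*Reduction for the upper bounds.* Before truncation, each $\hat h_i$ belongs to $\mathcal S_K$. On $\Omega_i$, its mean squared error over the design is $\lesssim\|\hat h_i-h_i\|^2+K^{-2r}$. Truncation does not increase this error, and it bounds the error off $\Omega_i$. Up to a term $O(1/T)$, it therefore suffices to bound $n^{-1}\sum_iE\|\hat h_i-h_i\|^2$ before truncation.

If $G^{2/q}/T>\delta_*^2$, this quantity is $\lesssim kv+k^{-2r}\asymp\delta_*^2$. Two cases remain.

*The case $q>2$.* For subject $i$, let $j$ be the smallest index such that $\|\hat h_i^{\rho_l}-h_i\|\le24\rho_l$ for all $l\ge j$. The last index always qualifies. The selected index is at most $j$, so $\|\hat h_i-h_i\|\le72\rho_j$. Hence the average risk is
$$\lesssim\rho_0^2+\sum_j\rho_j^2\,\eta(\rho_j).$$
Apply Lemma 2. Since $G\pi_{\rho_0}\le1$ and $\Lambda_{\rho_0}\ge G\log G$,
$$\sum_j\rho_j^2\Big\{G\pi_{\rho_j}+\frac{G\log(e+\Lambda_{\rho_j})}{\Lambda_{\rho_j}}\Big\}\lesssim\rho_0^2\sum_j\big\{2^{(2-q)j}+(1+j)2^{-j/r}\big\}\lesssim\rho_0^2 .$$
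By (S.1), the remaining terms are bounded by a multiple of
$$u\sum_j\rho_j^2\min\big\{(\delta_1/\rho_j)^{\bar q},\ 2+\bar q\log_+(\delta_1/\rho_j)\big\}\lesssim u\delta_1^2,$$
because $\bar q>2$. The total $\rho_0^2+u\delta_1^2$ has the stated order.

*The case $q=2$.* The definitions of $k_1$ and $k_2$, together with $r\ge1$, give
$$uk_1^{-2r}\lesssim k_1/T\asymp k_2^{-2r},\qquad u\lesssim(k_1/k_2)^{2r}\le(k_1/k_2)^2.\tag{S.11}$$
Write $Z_i=\theta_i+\zeta_i$, where $\theta_i=(\Pi_{k_2}-\Pi_{k_1})h_i$. With probability at least $1/2$ we have $\|\zeta_i\|\le t_0$, and then subject $i$ passes the screening. Thus $P(I_i=1)\ge1/4$.

When $I_i=1$, we have $\|Q_k\zeta_i\|\le2Lk^{-r}+t_0$. Minkowski's inequality, Lemma 1, and (S.11) give
$$\begin{aligned}\big(u\,EI_i\|\zeta_i\|^4\big)^{1/2}&\lesssim\sqrt u\sum_{k_1\le k<k_2}(k^{-r}+t_0)\sqrt{k/T}\\&\lesssim\sqrt{uk_1^{1-2r}/T}+\sqrt u\,k_2/T\lesssim k_1/T.\end{aligned}\tag{S.12}$$

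In orthonormal coordinates, let $\mathbf Z=\Theta+\Xi$ have rows $I_iZ_i=I_i\theta_i+I_i\zeta_i$. The matrix $\mathbf Z\hat\Pi$ is a best approximation to $\mathbf Z$ of rank at most $G$, and $\Theta$ has rank at most $G$. Hence, in the Frobenius norm,
$$\|\mathbf Z\hat\Pi-\Theta\|_F^2\le2\langle\Xi,\mathbf Z\hat\Pi-\Theta\rangle_F .$$
Let $\Pi'$ project onto the row space of $\mathbf Z\hat\Pi-\Theta$, which has dimension at most $2G$. With $\Sigma=\Xi^{\top}\Xi$, we have $E\Sigma\preceq nvI$, and so
$$\|\Theta(I-\hat\Pi)\|_F^2\le\|\mathbf Z\hat\Pi-\Theta\|_F^2\le4\operatorname{tr}(\Pi'\Sigma)\le8Gnv+4\sqrt{2G}\,\|\Sigma-E\Sigma\|_F .$$
By independence, $E\|\Sigma-E\Sigma\|_F^2\le\sum_iEI_i\|\zeta_i\|^4$. Thus (S.12) yields
$$n^{-1}E\sum_iI_i\|(I-\hat\Pi)\theta_i\|^2\lesssim(G+k_1)/T.$$

The $\theta_i$ are constant on groups and have norm at most $Lk_1^{-r}$. By (S.2), removing the factors $I_i$ multiplies this bound by at most eight and adds $O(uk_1^{-2r})=O(k_1/T)$.

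Finally, for $i\in\mathcal B$,
$$\hat h_i-h_i=\Pi_{k_1}\xi_i+\hat\Pi\xi_i-(I-\hat\Pi)\theta_i-(h_i-\Pi_{k_2}h_i).$$
Given the split, $\hat\Pi$ is independent of $\xi_i$. The first, second, and fourth terms therefore have expected squared norms at most $Mrk_1v$, $Gv$, and $L^2k_2^{-2r}$. The average risk is
$$\lesssim(G+k_1)/T\lesssim G/T+u^{1/(2r+1)}\delta_*^2=\psi.\qquad∎$$
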